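# Dimension reduction for regression with the exact oracle constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a regression function $r=f\circ\varphi$, where the link $f$ is Lipschitz and $\varphi$ is an unknown member of a general class $\mathscr F$ of maps, with range in a subspace of unknown dimension $d$. It is known that entropy conditions on $\mathscr F$ allow the $d$-dimensional rate $n^{-2/(2+d)}$ to be attained up to a multiplicative constant. We remove this constant. For bounded responses and an arbitrary design, we construct an estimate whose risk is bounded by the exact minimax risk of an oracle who knows $\varphi$, plus an explicit remainder. The remainder is $o(n^{-2/(2+d)})$ whenever the uniform $L^2$ entropy of the class is $o(\varepsilon^{-d})$, and this condition cannot be weakened to $O(\varepsilon^{-d})$. The inequality holds for all $n$ and $d$, allows misspecification, and covers every star-shaped bounded class of Hölder links.

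**Index Terms** — Dimension reduction, regression, minimax risk, exact constants, aggregation.

**AMS Classification** – 62G08, 62C20.

## 1 Introduction

Let $X$ be a predictor in $\mathbb R^p$, let $Y$ be a real response, and put

$$r(x):=\mathbb E(Y|X=x).$$

If $r$ is only known to be Lipschitz, its minimax quadratic risk from $n$ observations is of order $n^{-2/(2+p)}$ (Stone, 1982). Faster estimation requires structure. Sufficient dimension reduction supposes that $r$ depends on a few linear forms (Li, 1991; Cook and Li, 2002), and their number then takes the place of $p$ in the rate (Cadre and Dong, 2010).

Paris (2012) extended this approach to the model $r=f\circ\varphi$, where $f$ is Lipschitz, $\varphi$ belongs to a general class $\mathscr F$, and the range of $\varphi$ spans a space of dimension $d$. Theorem 4.1 and Corollary 4.3 of that paper give a nearest neighbor estimate with risk $O(n^{-2/(2+d)})$. They require $d\ge3$ and a supremum norm entropy $O(\varepsilon^{-\beta})$ with $\beta<d-2$. They also require $\mathbb E(Y|\varphi(X)=\cdot)$ to be stable under changes of $\varphi$, and a threshold to be chosen below an unknown gap between two risks.

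Rates in such models are now well understood. Paris (2014) gave upper and lower minimax bounds with adaptation to $d$, and Baraud and Birgé (2014) proved general model selection bounds for composite functions. By Theorem 2 of Rakhlin et al (2017), any bounded class with empirical entropy $O(\varepsilon^{-d})$ can be estimated at rate $n^{-2/(2+d)}$. Applied to the composite class, this already covers $\beta\le d$ without the other restrictions. Particular compositions are treated by Juditsky et al (2009), Schmidt-Hieber (2020), Nagler and Langer (2026) and Wu and Maggioni (2026). All these bounds lose a constant or logarithmic factor. The comparisons with exact constants that we know of concern special structures, notably additive ones (Golubev, 1992; Horowitz et al, 2006).

We show that no factor need be lost over a general class. Let $V_n(\varphi)$ be the minimax risk when $\varphi$ is known. Theorem 4.1 provides one estimate $\hat r$ such that, whenever $r=f\circ\varphi$,

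$$\Big(\mathbb E\big(\hat r(X)-r(X)\big)^2\Big)^{1/4}\le V_n(\varphi)^{1/4}+C\,\kappa_n(d)^{1/4}.\tag{1.1}$$

Here $C$ is explicit and free of $p$, and $\kappa_n(d)$ is the rate associated with the entropy of the maps alone. If that entropy is $o(\varepsilon^{-d})$, the minimax risks with known and unknown $\varphi$ are asymptotically equivalent, under a nondegeneracy condition. Theorem 4.4 shows that the entropy condition is sharp.

The difficulty is that a minimax estimate for a map $\psi$ has no guarantee when the true map is only close to $\psi$. For a nonparametric class, an affordable net is too coarse for the laws of the samples to be close. We therefore run the estimate on many versions of the sample, in which a small proportion of the responses is overwritten at random, and aggregate the results. A slight, unknown change in the overwriting probabilities makes the model for $\psi$ exactly correct. Aggregation pays only for the Kullback divergence of that change, which is quadratic in the approximation error.

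Several ingredients are borrowed. Aggregation over a net of indices appears in Gaïffas and Lecué (2007), and aggregation based on an empirical net in Rakhlin et al (2017). We use the progressive mixture rule (see Catoni, 2004; Juditsky et al, 2008). Running a learner on many relabellings is the idea behind the reduction from agnostic to realizable learning of Hopkins et al (2022). To our knowledge, the exact correction of the responses and the resulting inequality (1.1) are new.

Section 2 sets out the model and Section 3 the oracle benchmark. The estimate and the main results are in Section 4, followed by examples in Section 5. Section 6 contains the proofs, which rely on the lemmas of Section 7.

## 2 Model and tools for dimension reduction

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with law $P$ on $\mathscr X\times\mathbb R$, where $\mathscr X\subset\mathbb R^p$ is a Borel set. The law $\mu$ of $X$ is unknown and arbitrary, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_p$ for the canonical basis, and $\mathbf B$ for the open ball of radius $R$ about $0$ in $\mathbb R^p$.

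We are given a class $\mathscr F$ of Borel maps $\mathscr X\to\mathbf B$ and a nonempty class $\mathscr L$ of links $\mathbf B\to\mathbb R$. Following Paris (2012), for $1\le\ell\le p$ we set

$$\mathscr F_\ell:=\{\varphi\in\mathscr F:\dim\operatorname{span}\varphi(\mathscr X)\le\ell\},\qquad \mathscr M_\ell:=\{f\circ\varphi:f\in\mathscr L,\ \varphi\in\mathscr F_\ell\}.$$

The *reduced dimension* is the least $\ell$ with $r\in\mathscr M_\ell$. Our statements hold for every $d\in\{1,\dots,p\}$, and in particular for this one.

**Assumption (B1)** – *There are constants $0<L<M$ and $0<a\le1$ such that $|Y|\le M$ and every $f\in\mathscr L$ satisfies*

$$|f|\le L,\qquad |f(u)-f(v)|\le L\|u-v\|^a,\qquad \lambda f\in\mathscr L\ \text{ for all }\lambda\in[0,1].$$

We put $\theta:=1-L/M$. By the *Lipschitz case* we mean that $a=1$ and that $\mathscr L$ is one of

$$\mathscr L_0:=\{f:\sup|f|+\operatorname{Lip}(f)\le L\},\qquad \mathscr L_1:=\{f:\max(\sup|f|,\operatorname{Lip}(f))\le L\}.$$

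The links of Paris (2012) lie in $\mathscr L_0$, and the assumptions of that paper give $|Y|\le B+L$ for some $B>0$. Its setting is thus covered with $M=B+L$.

**Assumption (B2)** – *Every subclass $\mathscr G$ of $\mathscr F$ has a countable subset $\mathscr G^\circ$ such that each member of $\mathscr G$ is the pointwise limit of a sequence in $\mathscr G^\circ$.*

This serves only for measurability. It holds if $\mathscr F$ is separable, for instance totally bounded, in supremum norm.

Let $\rho(u,v):=\min(\|u-v\|^a,2)$. This is a metric, and $|f(u)-f(v)|\le L\rho(u,v)$ for $f\in\mathscr L$. For a probability $Q$ on $\mathscr X$, define

$$\rho_Q(\varphi,\psi)^2:=\int\rho(\varphi(x),\psi(x))^2\,Q(dx).$$

A set is *$\varepsilon$-separated* if its pairwise distances exceed $\varepsilon$. The *uniform entropy* $H_\ell(\varepsilon)$ is the supremum, over finitely supported $Q$, of the logarithm of the cardinality of a subset of $\mathscr F_\ell$ that is $\varepsilon$-separated for $\rho_Q$. When $a=1$, it is at most the supremum norm entropy $\log N(\mathscr F,\|\cdot\|_\infty,\varepsilon/2)$. Finally, let

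$$\kappa_n(\ell):=\inf_{\delta>0}\Big\{\delta^2+\frac{H_\ell(\delta)}n\Big\}+\frac{\log(3\ell n)}n .$$

This number is finite, since $H_\ell(2)=0$, and it is at least $1/n$. Empty classes are ignored throughout.

## 3 Estimation when the reduction is known

Let $\mathscr P(\varphi)$ be the set of laws on $\mathscr X\times[-M,M]$ whose regression function is $f\circ\varphi$ for some $f\in\mathscr L$. The *oracle risk* is

$$V_n(\varphi):=\inf_{\tilde r}\sup_{P\in\mathscr P(\varphi)}\mathbb E\|\tilde r-r\|_\mu^2,$$

where the infimum is over all estimates based on $n$ observations. By Jensen's inequality, allowing randomized estimates does not change it. We shall compare

$$V_n(\mathscr F_d):=\sup_{\varphi\in\mathscr F_d}V_n(\varphi)\quad\text{and}\quad W_n(\mathscr F_d):=\inf_{\tilde r}\sup_{\varphi\in\mathscr F_d}\sup_{P\in\mathscr P(\varphi)}\mathbb E\|\tilde r-r\|_\mu^2 .$$

Clearly $V_n(\mathscr F_d)\le W_n(\mathscr F_d)$. The order of the oracle risk is classical, and we record it in the form needed later.

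**Proposition 3.1.** *In the Lipschitz case, every $\varphi\in\mathscr F_d$ satisfies*

$$V_n(\varphi)\le(9L^2R^2+2M^2)\,n^{-2/(2+d)}.$$

*If $\varphi(\mathscr X)$ contains a $d$-dimensional ball, then $V_n(\varphi)\ge c\,n^{-2/(2+d)}$, where $c>0$ depends only on $d$, $L$, $M$ and the radius of that ball.*

## 4 Sharp estimation of the regression function

We first recall the aggregation rule. Consider finitely many functions $h_\omega:\mathscr X\to[-M,M]$, positive weights $\pi(\omega)$ of total mass at most one, and observations $(X'_i,Y'_i)_{i\le m}$. Let $\bar h_t$ be the average of the $h_\omega$ with weights proportional to

$$\pi(\omega)\exp\Big(-\frac1{8M^2}\sum_{i\le t}\big(Y'_i-h_\omega(X'_i)\big)^2\Big).\tag{4.1}$$

The *progressive mixture* is $(\bar h_0+\dots+\bar h_{m-1})/m$.

The following choices are made before seeing the data. Fix $x_0\in\mathscr X$. For each $\ell$, fix $\delta_\ell>0$ with

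$$\delta_\ell^2+\frac{H_\ell(\delta_\ell)+\log(3\ell n)}n\le2\kappa_n(\ell).\tag{4.2}$$

For $1\le j\le n$, let $\mathscr F_{\ell,j}:=\{\psi\in\mathscr F_\ell:V_n(\psi)<jM^2/n\}$, and enumerate a countable subset $\mathscr F_{\ell,j}^\circ$ given by (B2). For each $\psi$ in this subset, fix an estimate $A_{j,\psi}$, based on $n$ observations, whose risk over $\mathscr P(\psi)$ is at most $jM^2/n$.

If $n<8$, put $\hat r:=0$. Otherwise, let $m_0$ be the largest power of two not exceeding $n/8$. Starting from $\hat r_{2m_0}:=0$, we define $\hat r_m$ successively for $m=m_0,m_0/2,\dots,1$. At stage $m$, put $\eta:=4m/n\le1/2$. Divide the first $n-m$ observations into consecutive blocks $\mathscr D_1,\mathscr D_2,\mathscr D_3$ of sizes $n-3m$, $m$ and $m$.

*Nets.* Let $\mu_m$ be the empirical law of the predictors in $\mathscr D_2$. Go through $\mathscr F^\circ_{\ell,j}$ in order, keeping a map if its $\rho_{\mu_m}$-distance to every map already kept exceeds $\delta_\ell$. The resulting set $\mathbf F_{\ell,j}$ has at most $\exp H_\ell(\delta_\ell)$ elements. By (B2), every member of $\mathscr F_{\ell,j}$ is within distance $\delta_\ell$ of one of them.

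*Candidates.* Consider all indices $\omega=(\ell,j,\psi,y_0,b,w)$ with

$$\psi\in\mathbf F_{\ell,j},\quad y_0\in\{kM/n:k=-n,\dots,n\},\quad b\in\{0,1\}^n,\quad w\in\{-1,0,1\}^n.$$

Each index defines a modified sample of size $n$. For $i=1,\dots,n$, position $i$ receives the first unused observation of $\mathscr D_1$ if $b_i=1$ and one remains. Otherwise it receives $(x_0,y_0)$. Then, if $w_i\ne0$, the response in position $i$ is overwritten by $w_iM$. Apply $A_{j,\psi}$ to this sample, divide the output by $1-\eta$, and truncate it to $[-M,M]$. Call the result $h_\omega$.

*Weights.* Let $\nu$ give masses $\eta/2$, $1-\eta$, $\eta/2$ to $-1,0,1$, and set

$$\pi(\omega):=\frac{\prod_{i=1}^n(1-\eta)^{b_i}\eta^{1-b_i}\,\nu(w_i)}{\ell(\ell+1)\,n^2(2n+1)\operatorname{Card}\mathbf F_{\ell,j}} .$$

These weights sum to at most $1/n$. Add $\hat r_{2m}$ as a further candidate with weight $1-1/n$, and let $\hat r_m$ be the progressive mixture computed on $\mathscr D_3$.

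By induction, $\hat r_m$ depends only on the first $n-m$ observations. All candidates and weights at stage $m$ are therefore independent of $\mathscr D_3$. The final estimate is $\hat r:=\hat r_1$.

**Theorem 4.1.** *Suppose that (B1) and (B2) hold. For every $n\ge1$, every law $P$ on $\mathscr X\times[-M,M]$, every $\ell$, every $\varphi\in\mathscr F_\ell$ and every $f\in\mathscr L$,*

$$\Big(\mathbb E\|\hat r-r\|_\mu^2\Big)^{1/4}\le V_n(\varphi)^{1/4}+\frac{100}{\sqrt\theta}\Big(M^2\kappa_n(\ell)+\|r-f\circ\varphi\|_\mu^2\Big)^{1/4}.$$

*In particular, for every $d$,*

$$V_n(\mathscr F_d)^{1/4}\le W_n(\mathscr F_d)^{1/4}\le V_n(\mathscr F_d)^{1/4}+100\sqrt{M/\theta}\;\kappa_n(d)^{1/4}.\tag{4.3}$$

Thus, for any admissible class of links, the two minimax risks are equivalent as soon as $\kappa_n(d)=o(V_n(\mathscr F_d))$. The first inequality says more, since it compares $\hat r$ with the oracle for each $\varphi$ separately. The reduced dimension is never estimated, so no gap condition arises.

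**Remark 4.2.** *The result is statistical rather than computational. The estimate uses nearly minimax procedures and exponentially many candidates, and the number $100$ has not been optimized. The theorem neither needs nor provides a closed form for $V_n(\varphi)$.*

If $H_d(\varepsilon)=o(\varepsilon^{-d})$, the choice $\delta=t\,n^{-1/(2+d)}$ gives $\limsup n^{2/(2+d)}\kappa_n(d)\le t^2$ for every $t>0$. If $H_d(\varepsilon)=O(\varepsilon^{-\beta})$ with $\beta>0$, the choice $\delta=n^{-1/(2+\beta)}$ gives $\kappa_n(d)=O(n^{-2/(2+\beta)})$. Together with Proposition 3.1, this yields the following.

**Corollary 4.3.** *Consider the Lipschitz case under (B2), and suppose that $H_d(\varepsilon)=o(\varepsilon^{-d})$ as $\varepsilon\to0$. Then*

$$\mathbb E\|\hat r-r\|_\mu^2\le V_n(\varphi)+o\big(n^{-2/(2+d)}\big)\quad\text{uniformly in }\varphi\in\mathscr F_d,\ P\in\mathscr P(\varphi).\tag{4.4}$$

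*If moreover the range of some $\varphi\in\mathscr F_d$ contains a $d$-dimensional ball, then*

$$W_n(\mathscr F_d)=(1+o(1))\,V_n(\mathscr F_d),\tag{4.5}$$

*and $\hat r$ is asymptotically minimax, constant included. When $H_d(\varepsilon)=O(\varepsilon^{-\beta})$ with $0<\beta<d$, the term $o(1)$ is $O\big(n^{-(d-\beta)/(2(2+\beta)(2+d))}\big)$.*

The next theorem shows that $\varepsilon^{-d}$ is the exact threshold. Part (i) rests on known arguments and is included to separate the question of the rate from that of the constant.

**Theorem 4.4.** *Consider the Lipschitz case under (B2).*

(i) *For every class $\mathscr F$, one has $W_n(\mathscr F_d)=O(n^{-2/(2+d)})$ if and only if $H_d(\varepsilon)=O(\varepsilon^{-d})$.*

(ii) *Suppose that $d\ge2$ and that $\varphi_ke_k\in\mathscr F$ for every $\varphi=(\varphi_1,\dots,\varphi_p)\in\mathscr F$ and every $k$. Then some sequence of estimates satisfies (4.4) if and only if $H_d(\varepsilon)=o(\varepsilon^{-d})$.*

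(iii) *Let $\mathscr L=\mathscr L_1$ and $R=4$. For all $1\le d\le p$ and $c>0$, there are a set $\mathscr X$ and a class $\mathscr F=\mathscr F_d$, all of whose ranges contain a $d$-dimensional unit ball, such that $\log N(\mathscr F,\|\cdot\|_\infty,\varepsilon)\le c\,\varepsilon^{-d}$ for all $\varepsilon>0$ and*

$$\liminf_{n\to\infty}\frac{W_n(\mathscr F_d)}{V_n(\mathscr F_d)}>1.$$

## 5 Examples

We revisit the three examples of Paris (2012), in the Lipschitz case.

### 5.1 Linear dimension reduction

Let $\mathscr X=\mathbf B$, and let $\mathscr F$ consist of the maps $x\mapsto(\langle v_1,x\rangle,\dots,\langle v_k,x\rangle,0,\dots,0)$ with $1\le k\le p$ and $v_1,\dots,v_k$ orthonormal. Since $\mathscr L$ is rotation invariant, these generate the same models as the orthogonal projectors.

Identify a member of $\mathscr F_d$ with a $d\times p$ matrix $\Lambda$ of Frobenius norm at most $\sqrt d$. With $\Sigma:=\int xx^\top Q(dx)$, we have $\rho_Q(\Lambda,\Lambda')\le\|(\Lambda-\Lambda')\Sigma^{1/2}\|_F$. For a standard Gaussian matrix $\Gamma$,

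$$\mathbb E\sup_\Lambda\langle\Gamma,\Lambda\Sigma^{1/2}\rangle\le\sqrt d\;\mathbb E\|\Gamma\Sigma^{1/2}\|_F\le dR.$$

Sudakov's inequality bounds $\varepsilon\sqrt{\log\operatorname{Card}T}$, for any $\varepsilon$-separated set $T$, by a universal multiple of this expectation (Ledoux and Talagrand, 1991, Theorem 3.18). Hence $H_d(\varepsilon)\le Cd^2R^2\varepsilon^{-2}$, and for $d\ge3$,

$$1\le\frac{W_n(\mathscr F_d)}{V_n(\mathscr F_d)}\le1+C'n^{-(d-2)/(8(d+2))},$$

where $C'$ depends only on $d,L,M,R$. The equivalence therefore holds however fast $p$ grows with $n$.

### 5.2 Radial functions

Let $\mathscr X$ be the unit ball, and let the coordinates of the maps in $\mathscr F$ be the polynomials of degree at most two with coefficients in $[-1,1]$. Take $R$ large enough. The model with $d=1$ contains the functions $x\mapsto f(\|x\|^2e_1)$. Since $H_1(\varepsilon)=O(\log(1/\varepsilon))$, inequality (4.3) gives

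$$W_n(\mathscr F_1)=\Big(1+O\big(n^{-1/12}(\log n)^{1/4}\big)\Big)V_n(\mathscr F_1).$$

### 5.3 Smooth functions

Let $\mathscr X=[0,1]^p$, let each coordinate of $\varphi$ range over a Hölder ball of order $\alpha$, and take $R$ large enough. Then $H_d(\varepsilon)$ is of exact order $\varepsilon^{-p/\alpha}$. The upper bound is Theorem 2.7.1 of van der Vaart and Wellner (1996), and the lower bound is the standard packing by signed bumps on a grid.

Paris (2012) obtains the rate $n^{-2/(2+d)}$ when $d\ge3$ and $\alpha>p/(d-2)$. For every $d\ge1$, we obtain the exact equivalence (4.5) when $\alpha>p/d$. At $\alpha=p/d$ the rate is still attained, but for $d\ge2$ no estimate satisfies (4.4). When $\alpha<p/d$, the rate itself is unattainable.

## 6 Proofs

Dividing $Y$ and the links by $M$, we assume from now on that $M=1$. Thus $L<1$ and $\theta=1-L$.

### 6.1 Proof of Proposition 3.1

Let $E\subset\mathscr X$ be a Borel set with $\mu(E)>0$ whose image under $\varphi$ lies within distance $h$ of a point of $\mathbf B$. On $E$, estimate $r$ by the mean of the $N_E$ responses whose predictors fall in $E$, or by $0$ if $N_E=0$. Given $N_E$, the mean squared difference between this estimate $\tilde r$ and $\mathbb E(Y|X\in E)$ is at most $2/(N_E+1)$. Since $\mathbb E(N_E+1)^{-1}\le1/(n\mu(E))$, we get

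$$\mathbb E\int_E(\tilde r-r)^2d\mu\le L^2h^2\mu(E)+2/n.\tag{6.1}$$

Take $h=3Rn^{-1/(2+d)}$. By the volume bound for covering numbers, $\mathscr X$ can be partitioned into at most $n^{d/(2+d)}$ sets with such images; one suffices if $h\ge R$. Summing (6.1) proves the upper bound.

For the lower bound, take $h=n^{-1/(2+d)}$. The range of $\varphi$ contains $k\ge c_0h^{-d}$ points $u_i=\varphi(x_i)$ at mutual distances at least $2h$. For $c_1\le L/2$ and any signs $\sigma_i$, the function

$$u\mapsto c_1\sum_i\sigma_i\big(h-\|u-u_i\|\big)_+$$

belongs to $\mathscr L_0\subset\mathscr L_1$. Choose $c_1$ so that also $8c_1^2\le c_0$, and apply Lemma 7.4 with $q=1$ and $t=c_1h$. □

### 6.2 Proof of Theorem 4.1

Fix $P,\ell,\varphi,f$ and a version of $r$ bounded by one. Write

$$V:=V_n(\varphi),\qquad \tau:=\kappa_n(\ell)+\|r-f\circ\varphi\|_\mu^2,\qquad \delta:=\delta_\ell,\qquad H:=H_\ell(\delta).$$

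Since $\tau\ge1/n$, the case $n<8$ is trivial. The zero estimate shows that $V\le L^2<1$. Hence $j:=\lfloor nV\rfloor+1\le n$, and we have $\varphi\in\mathscr F_{\ell,j}$ and $j/n\le V+1/n$. Fix a stage $m$, with $\eta=4m/n$.

*Step 1: approximation.* Let $\psi$ be the first element of $\mathbf F_{\ell,j}$ with $\rho_{\mu_m}(\psi,\varphi)\le\delta$, and put $g:=f\circ\psi$. Let $y_0$ be a grid point with $|y_0-g(x_0)|\le1/n$. These objects depend only on $\mathscr D_2$. Lemma 7.1 gives $\mathbb E\rho_\mu(\psi,\varphi)^2\le24\delta^2+18H/m$. By (4.2),

$$\Delta:=\mathbb E\|g-r\|_\mu^2\le2\|r-f\circ\varphi\|_\mu^2+48\delta^2+\frac{144H}{\eta n}\le\frac{288\,\tau}\eta.\tag{6.2}$$

*Step 2: a law on the candidates.* Given $\mathscr D_1$ and $\mathscr D_2$, we define a probability $\pi^*$ on the indices $\omega$. It depends on $P$ and is used only in the analysis.

The coordinates $\ell,j,\psi,y_0$ take the values above. The $b_i$ are independent and equal to one with probability $1-\eta$. Given $b$, let $\tilde X_i$ be the predictor in position $i$. Put $s_i:=r(\tilde X_i)$ if this position holds an observation of $\mathscr D_1$, and $s_i:=y_0$ otherwise. Draw the $w_i$ independently from the laws $\nu_{s_i,g(\tilde X_i)}$ of Lemma 7.2.

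Write $K$ for the Kullback divergence. Each observation of $\mathscr D_1$ is used at most once, and $\ell(\ell+1)n^2(2n+1)\le(3\ell n)^3$. The chain rule and Lemma 7.2 therefore give

$$K(\pi^*,\pi)\le H+3\log(3\ell n)+\frac2{\theta^2\eta}\Big(1+\sum_{i\le n-3m}(g-r)^2(X_i)\Big).$$

Since $g$ is independent of $\mathscr D_1$,

$$\mathbb EK(\pi^*,\pi)\le H+3\log(3\ell n)+\frac{2(1+n\Delta)}{\theta^2\eta}.\tag{6.3}$$

*Step 3: the risk of a candidate drawn from $\pi^*$.* Condition on $\mathscr D_2$ only. Extend $\mathscr D_1$ by $3m$ fictitious independent observations from $P$, so that it never runs out, and carry out the construction of Step 2 with the extended block. Given $b$, the resulting $n$ pairs are independent, and the law of the $i$-th depends only on $b_i$. They are thus i.i.d., with some law $\tilde P$ on $\mathscr X\times[-1,1]$ whose design is

$$\tilde\mu=(1-\eta)\mu+\eta\,\delta_{x_0},$$

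where $\delta_{x_0}$ is the point mass at $x_0$.

Given $b_i$ and $\tilde X_i$, the response before overwriting has mean $s_i$ and is independent of $w_i$. By Lemma 7.2, the response after overwriting has conditional mean $(1-\eta)g(\tilde X_i)$. Since $(1-\eta)f\in\mathscr L$, it follows that

$$\tilde P\in\mathscr P(\psi).$$

On this sample, $A_{j,\psi}$ therefore estimates $(1-\eta)g$ with risk at most $j/n$ in $L^2(\tilde\mu)$. As $\tilde\mu\ge(1-\eta)\mu$, the rescaled and truncated output estimates $g$ with risk at most $(1-\eta)^{-3}j/n$ in $L^2(\mu)$.

The actual and extended constructions can be coupled to agree unless fewer than $3m$ of the $b_i$ vanish. The number of zeros has mean $4m$ and variance at most $4m$, so this event has probability at most $4/m$ by Chebyshev's inequality. The loss never exceeds $4$. Hence

$$\mathbb E\sum_\omega\pi^*(\omega)\|h_\omega-g\|_\mu^2\le\frac{V+1/n}{(1-\eta)^3}+\frac{16}m.\tag{6.4}$$

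*Step 4: aggregation.* At each later stage $m'<m$, apply Lemma 7.3 with the point mass on $\hat r_{2m'}$. Since $-\log(1-1/n)\le2/n$, the risk increases by at most $16/(nm')$. Summing over the powers of two,

$$\mathbb E\|\hat r-r\|_\mu^2\le\mathbb E\|\hat r_m-r\|_\mu^2+32/n.$$

At stage $m$, apply Lemma 7.3 with $\pi^*$, conditionally on $\mathscr D_1$ and $\mathscr D_2$, and use

$$\|h_\omega-r\|_\mu^2\le(1+\eta)\|h_\omega-g\|_\mu^2+(1+1/\eta)\|g-r\|_\mu^2 .$$

By convexity, $(1+\eta)(1-\eta)^{-3}\le1+22\eta\le12$ on $[0,1/2]$. Inequalities (6.2)–(6.4) and $1/n\le\tau$ now yield

$$\begin{aligned}
\mathbb E\|\hat r-r\|_\mu^2&\le(1+22\eta)V+\frac{44}n+\frac{96}{\eta n}+\frac{3\Delta}{2\eta}+\frac{32}{\eta n}\,\mathbb EK(\pi^*,\pi)\\
&\le(1+22\eta)V+\Big(44+\frac{96}\eta+\frac{432}{\eta^2}+\frac{192}\eta+\frac{64}{\theta^2\eta^2}+\frac{18432}{\theta^2\eta^3}\Big)\tau\\
&\le(1+22\eta)V+20000\,T\eta^{-3},
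\end{aligned}$$

where $T:=\tau/\theta^2$.

*Step 5: choice of the stage.* This bound holds for each of the values $\eta=4/n,8/n,\dots,4m_0/n$, the largest of which exceeds $1/4$. Put $\eta_*:=10(T/V)^{1/4}$, with $\eta_*=\infty$ if $V=0$. Since $T\ge1/n$ and $V\le1$, we have $\eta_*\ge4/n$. Take the largest available $\eta\le\eta_*$. Then $\eta>\min(\eta_*/2,1/4)$, so $\eta^{-3}\le8\eta_*^{-3}+64$. We conclude that

$$\mathbb E\|\hat r-r\|_\mu^2\le V+380\,V^{3/4}T^{1/4}+1.28\times10^6\,T\le\big(V^{1/4}+100\,T^{1/4}\big)^4.$$

Inequality (4.3) follows by taking $r=f\circ\varphi$ and then suprema. □

### 6.3 Proof of Theorem 4.4

*Proof of (i) and (ii)* – Sufficiency follows from Theorem 4.1 and Corollary 4.3. For necessity, put $c_0:=L/(1+R)$. The links $u\mapsto c_0u_k$ belong to $\mathscr L_0$, so

$$\mathscr H:=\{c_0\varphi_k:\varphi\in\mathscr F_d,\ 1\le k\le p\}\subset\mathscr M_d.$$

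Let $D$ be the uniform packing number of $\mathscr H$, as in Lemma 7.5. Approximating each coordinate by a point of a maximal separated set gives

$$H_d(\varepsilon)\le p\log D\big(c_0\varepsilon/(2\sqrt p)\big).$$

In case (i), Lemma 7.5 applies with some finite $A$, whence $H_d(\varepsilon)=O(\varepsilon^{-d})$.

In case (ii), $c_0\varphi_k$ is also a link applied to $\varphi_ke_k\in\mathscr F_1$. By Proposition 3.1, the oracle risks of these maps are uniformly $O(n^{-2/3})$, which is $o(n^{-2/(2+d)})$ because $d\ge2$. Under (4.4), Lemma 7.5 thus applies with every $A>0$, whence $H_d(\varepsilon)=o(\varepsilon^{-d})$.

*Proof of (iii)* – Let $U_0$ be the closed unit ball of $\operatorname{span}(e_1,\dots,e_d)$ and let $U:=U_0\cup\{-3e_1\}$. Let $\mathscr X$ consist of $U$ and of distinct points $z_{j,i}\notin U$, for $j\ge1$ and $1\le i\le2^{jd}$. Fix $0<\zeta\le1/2$. For each array of signs $\sigma$, let $\varphi_\sigma$ be the identity on $U$ and put

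$$\varphi_\sigma(z_{j,i}):=\big(7/2+\zeta2^{-j}\sigma_{j,i}\big)e_1 .$$

Let $\mathscr F$ be the class of these maps. Two of them are at distance less than $\varepsilon$ if their signs agree at all levels with $2^j\le2\zeta/\varepsilon$. Thus $\log N(\mathscr F,\|\cdot\|_\infty,\varepsilon)\le2(2\zeta/\varepsilon)^d$, which is at most $c\,\varepsilon^{-d}$ for small $\zeta$.

We use the following gluing fact. If two $L$-Lipschitz functions bounded by $L$ are given on subsets of $\mathbf B$ at distance at least $2$, then they have a common extension in $\mathscr L_1$. Indeed, their union is $L$-Lipschitz, and one may truncate its McShane extension.

Let $v_n$ be the minimax risk over the laws on $U\times[-1,1]$ whose regression function is the restriction of a member of $\mathscr L_1$. By Proposition 3.1, $v_n$ is of exact order $n^{-2/(2+d)}$.

Given a sample from $P\in\mathscr P(\varphi_\sigma)$, replace every observation whose predictor is outside $U_0$ by $(-3e_1,0)$. By the gluing fact, the new sample comes from the model defining $v_n$. The part of the risk carried by $U_0$ can therefore be made arbitrarily close to $v_n$ or smaller. Outside $U_0$, the values of $\varphi_\sigma$ are covered by $O(\log n)$ balls of radius $1/n$, and we use (6.1) with the original sample. Hence

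$$V_n(\mathscr F_d)\le v_n+O(\log n/n).\tag{6.5}$$

Now fix $q\in(0,1)$ and $n\ge1/q$. Let $j\ge1$ be the least integer with $2^{j(2+d)}\ge2qn$, and put $k:=2^{jd}$ and $t:=L\zeta2^{-j}$. Then

$$8nqt^2\le k\qquad\text{and}\qquad t^2\ge\tfrac18L^2\zeta^2(qn)^{-2/(2+d)}.$$

Under $P_\sigma$, let $X$ be uniform on $z_{j,1},\dots,z_{j,k}$, and let $Y\in\{-1,1\}$ have mean $t\sigma_{j,i}$ at $z_{j,i}$. This corresponds to the link $L(u_1-7/2)$ on the segment $[13/4,15/4]e_1$. By the gluing fact, $(1-q)P_0+qP_\sigma\in\mathscr P(\varphi_\sigma)$ for every $P_0$ in the model defining $v_n$.

Take any estimate and average its risk under this mixture over uniform signs. By Lemma 7.4, the part carried by the points $z_{j,i}$ is at least $qt^2/2$, whatever $P_0$ is. The mixed sample, with its random signs, can be simulated from $n$ observations of $P_0$. The part carried by $U$ is therefore $1-q$ times the risk of a randomized estimate under $P_0$, and its supremum over $P_0$ is at least $(1-q)v_n$. Consequently,

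$$W_n(\mathscr F_d)\ge(1-q)v_n+\tfrac1{16}L^2\zeta^2q^{d/(2+d)}n^{-2/(2+d)}.$$

With (6.5), this shows that the lower limit of the ratio is at least $1-q+c'q^{d/(2+d)}$, where $c'>0$ does not depend on $q$. This exceeds one for small $q$. □

## 7 Technical results

We keep the normalization $M=1$. The first lemma is a version in expectation of a standard comparison of norms (see Theorem 11.2 of Györfi et al, 2002).

**Lemma 7.1.** *Let $\mathscr G\subset\mathscr F_\ell$ be countable, let $\varphi\in\mathscr F$ and $\delta>0$, and let $\mu_m$ be the empirical law of $m$ independent draws from $\mu$. Then*

$$\mathbb E\sup_{\psi\in\mathscr G}\big\{\rho_\mu(\psi,\varphi)^2-8\rho_{\mu_m}(\psi,\varphi)^2\big\}\le16\delta^2+18H_\ell(\delta)/m .$$

*Proof* – Put $G_\psi(x):=\rho(\psi(x),\varphi(x))^2\in[0,4]$, and let $\mu'_m$ come from an independent second sample. By Jensen's inequality, it suffices to bound $\mathbb E\sup_\psi(\mu'_m-8\mu_m)G_\psi$. This expectation is unchanged if the $i$-th points of the two samples are exchanged according to independent uniform signs $\sigma_i$.

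Fix the $2m$ points and a maximal $\delta$-separated subset of $\mathscr G$ for $Q=(\mu_m+\mu'_m)/2$. The measure $Q$ is not affected by the exchanges. Each $\psi$ is within $\delta$ of some $\chi$ in this subset. With $e:=\rho(\psi(\cdot),\chi(\cdot))^2$, the triangle inequality gives $G_\chi/2-e\le G_\psi\le2G_\chi+2e$. Therefore

$$(\mu'_m-8\mu_m)G_\psi\le2(\mu'_m-2\mu_m)G_\chi+16\delta^2.$$

Let $a_i,a'_i$ be the values of $G_\chi$ on the $i$-th pair. After the exchanges, $m(\mu'_m-2\mu_m)G_\chi$ equals

$$Z_\chi:=\sum_i\Big(-\frac{a_i+a'_i}2+\frac32\sigma_i(a'_i-a_i)\Big).$$

Since $\cosh x\le\exp(x^2/2)$ and $(a'_i-a_i)^2\le4(a_i+a'_i)$, we have $\mathbb E_\sigma\exp(Z_\chi/9)\le1$. Hence $\mathbb E_\sigma\max_\chi Z_\chi\le9H_\ell(\delta)$, and the claim follows. □

**Lemma 7.2.** *For $s\in[-1,1]$ and $t\in[-L,L]$, there is a law $\nu_{s,t}$ on $\{-1,0,1\}$, measurable in $(s,t)$, such that*

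$$\nu_{s,t}(0)\,s+\nu_{s,t}(1)-\nu_{s,t}(-1)=(1-\eta)t\qquad\text{and}\qquad K(\nu_{s,t},\nu)\le\frac{2(t-s)^2}{\theta^2\eta}.$$

*Proof* – By symmetry, suppose that $t\ge s$. Let $\nu_{s,t}$ be the mixture of $\nu$, with weight $1-q$, and of the point mass at $1$, with weight

$$q:=\frac{(1-\eta)(t-s)}{1-(1-\eta)s}\in[0,1].$$

The left side of the identity is $(1-q)(1-\eta)s+q=(1-\eta)t$. Since $s\le t\le L$, we have $q\le(t-s)/\theta$. The Kullback divergence is at most the $\chi^2$ divergence, which equals $q^2(2/\eta-1)$. □

The next lemma is the classical bound for the progressive mixture (Catoni, 2004; Juditsky et al, 2008).

**Lemma 7.3.** *Let $\hat h$ be the progressive mixture of fixed functions $h_\omega$ with fixed weights $\pi$, computed on $m$ independent observations from $P$. For every probability $\pi^*$ on the indices,*

$$\mathbb E\|\hat h-r\|_\mu^2\le\sum_\omega\pi^*(\omega)\|h_\omega-r\|_\mu^2+\frac8mK(\pi^*,\pi),$$

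*where $K(\pi^*,\pi)=\sum_\omega\pi^*(\omega)\log(\pi^*(\omega)/\pi(\omega))$.*

*Proof* – Let $Z_t$ be the sum of the weights (4.1), so that $Z_0\le1$. For $|y|\le1$, the function $u\mapsto\exp(-(y-u)^2/8)$ is concave on $[-1,1]$. Hence $Z_t/Z_{t-1}\le\exp(-(Y'_t-\bar h_{t-1}(X'_t))^2/8)$. Multiplying over $t$ and then using Jensen's inequality,

$$\sum_{t}\big(Y'_t-\bar h_{t-1}(X'_t)\big)^2\le-8\log Z_m\le\sum_\omega\pi^*(\omega)\sum_t\big(Y'_t-h_\omega(X'_t)\big)^2+8K(\pi^*,\pi).$$

Take expectations, subtract $m\,\mathbb E(Y-r(X))^2$, divide by $m$, and use the convexity of the squared norm. □

The last two lemmas are forms of the arguments of Assouad and Fano. For the passage from local to global entropy in the second, see Yang and Barron (1999).

**Lemma 7.4.** *Let $x_1,\dots,x_k$ be distinct, $0<t\le1/2$ and $0<q\le1$, with $8nqt^2\le k$. For $\sigma\in\{-1,1\}^k$, let $P_\sigma$ make $X$ uniform on these points and give $Y\in\{-1,1\}$ the mean $t\sigma_i$ at $x_i$. For any law $P_0$, every estimate based on $n$ observations from $(1-q)P_0+qP_\sigma$ satisfies*

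$$2^{-k}\sum_\sigma\mathbb E_\sigma\frac1k\sum_i\big(\tilde r(x_i)-t\sigma_i\big)^2\ge\frac{t^2}2.$$

*Proof* – If two sign vectors differ only at $i$, the divergence between the laws of the samples is at most $(nq/k)\,t\log\frac{1+t}{1-t}\le4nqt^2/k\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(u-t)^2+(u+t)^2\ge2t^2$, the two risks at $x_i$ sum to at least $t^2$. Average over such pairs and over $i$. □

**Lemma 7.5.** *Let $\mathscr H$ be a class of functions bounded by $L$. Let $D(\varepsilon)$ be the supremum, over finitely supported $Q$, of the cardinalities of its $\varepsilon$-separated subsets in $L^2(Q)$. Suppose that, for all large $n$, some estimate has risk at most $An^{-2/(2+d)}$ whenever $|Y|\le1$ and $r\in\mathscr H$. Then*

$$\limsup_{\varepsilon\to0}\varepsilon^d\log D(\varepsilon)\le CA^{1+d/2},$$

*where $C$ depends only on $d$ and $L$.*

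*Proof* – Let the hypothesis hold for $n\ge n_0$. Fix $Q$ and $0<\varepsilon\le2$, and put $n:=\max\{n_0,\lceil(16A/\varepsilon^2)^{1+d/2}\rceil\}$. Let $h_1,\dots,h_k\in\mathscr H$ be $\varepsilon$-separated and within $2\varepsilon$ of some $h_0\in\mathscr H$. Use the design $Q$ and responses in $\{-1,1\}$.

The risk is at most $\varepsilon^2/16$. By Markov's inequality, the $h_i$ nearest to the estimate is the true one with probability at least $3/4$. The divergence of the sample law under $h_i$ from that under $h_0$ is at most $4n\varepsilon^2/(1-L^2)$. Fano's inequality gives

$$\tfrac34\log k\le\frac{4n\varepsilon^2}{1-L^2}+\log2 .$$

A maximal $2\varepsilon$-separated set is a $2\varepsilon$-cover, so

$$\log D(\varepsilon)\le\log D(2\varepsilon)+C_1A^{1+d/2}\varepsilon^{-d}+C_2,$$

where $C_1$ depends only on $d$ and $L$, and $C_2$ does not depend on $\varepsilon$. Since $D(\varepsilon)=1$ for $\varepsilon\ge2$, iteration gives $\log D(\varepsilon)\le2C_1A^{1+d/2}\varepsilon^{-d}+O(\log(1/\varepsilon))$. □

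## References

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*. Vol. 50, pp. 285-314.

Cadre, B. and Dong, Q. (2010). Dimension reduction in regression estimation with nearest neighbor. *Electronic Journal of Statistics*. Vol. 4, pp. 436-460.

Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Lecture Notes in Mathematics 1851, Springer.

Cook, R.D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *The Annals of Statistics*. Vol. 30, pp. 455-474.

Gaïffas, S. and Lecué, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. *Electronic Journal of Statistics*. Vol. 1, pp. 538-573.

Golubev, G.K. (1992). Asymptotic minimax estimation of regression in the additive model. *Problems of Information Transmission*. Vol. 28, pp. 101-112.

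Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hopkins, M., Kane, D.M., Lovett, S. and Mahajan, G. (2022). Realizable learning is all you need. *Proceedings of the 35th Conference on Learning Theory*.

Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli*. Vol. 12, pp. 271-298.

Juditsky, A., Lepski, O. and Tsybakov, A.B. (2009). Nonparametric estimation of composite functions. *The Annals of Statistics*. Vol. 37, pp. 1360-1404.

Juditsky, A., Rigollet, P. and Tsybakov, A.B. (2008). Learning by mirror averaging. *The Annals of Statistics*. Vol. 36, pp. 2183-2206.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, K.C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*. Vol. 86, pp. 316-342.

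Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

Paris, Q. (2012). Dimension reduction for regression over a general class of functions. Preprint, hal-00785643v1.

Paris, Q. (2014). Minimax adaptive dimension reduction for regression. *Journal of Multivariate Analysis*. Vol. 128, pp. 186-202.

Rakhlin, A., Sridharan, K. and Tsybakov, A.B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli*. Vol. 23, pp. 789-824.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*. Vol. 48, pp. 1875-1897.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*. Vol. 10, pp. 1040-1053.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer.

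Wu, Y. and Maggioni, M. (2026). The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*. Vol. 27, pp. 1564-1599.
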